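# The Sample Complexity of Wyner Common Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—A joint distribution on two alphabets of size $K$ can be learned from about $K^2$ samples. We show that its Wyner common information requires far more: the sample complexity at constant accuracy is $K^{3+o(1)}$. With $K^{3-\theta}$ samples, every estimator has worst-case error of order $\log K$, the order attained by ignoring the data. For $d$ random variables and $n\ge K^{2d-1}$ samples, the minimax error is $(K^{2d-1}/n)^{1/d}$ up to factors $K^{o(1)}$ and $\log n$, and the plug-in estimator attains this rate. In particular, the parametric rate fails for $d\ge3$, even on a fixed alphabet. Moreover, up to logarithms, the remaining factor $K^{o(1)}$ is polynomially equivalent to the extremal density in the Ruzsa–Szemerédi problem on induced matchings.**

## I. Introduction

The Wyner common information [2] of two random variables, given by

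$$C(X,Y)=\min_{X\leftrightarrow W\leftrightarrow Y}I(W;X,Y),\tag{1}$$

is the least information that a hidden variable must carry to explain their dependence. Huang, Xu, Zheng and Wornell [1] related it to the Hirschfeld–Gebelein–Rényi (HGR) maximal correlations, which are the singular values of the canonical dependence matrix (CDM). For weakly dependent variables, they showed that a restricted version of (1) equals the nuclear norm of the CDM to first order. They then extended this to several variables and obtained a loss function for learning from training data.

It is natural to ask how much data (1) itself requires. On alphabets of size $K$, the joint distribution is learned in total variation from $O(K^2)$ samples, and the mutual information from $O(K^2/\log K)$ samples [4]–[6]. However, the nuclear norm suggests that common information is more delicate. Removing the diagonal from the uniform distribution on $s\times s$ cells changes it by only $1/s$ in total variation. Yet it creates $s-1$ maximal correlations equal to $1/(s-1)$, whose sum is $1$. In a mixture of product distributions, such a diagonal can be hidden inside every component, on cells too light to be sampled.

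In this paper, we show that this effect determines the sample complexity. Let $R_2(n,K)$ be the minimax absolute error in estimating (1) from $n$ samples. We prove that $R_2(n,K)=\Theta(\log K)$ when $n\le K^{3-\theta}$ for any fixed $\theta>0$, and that

$$e^{-c\sqrt{\log K}}\sqrt{\frac{K^3}{n}}\ \le\ R_2(n,K)\ \le\ c\sqrt{\frac{K^3}{n}}\,\log n,\qquad n\ge K^3.\tag{2}$$

Furthermore, we treat the common information of $d$ variables [3], for which the rate becomes $(K^{2d-1}/n)^{1/d}$. We do not determine the subpolynomial factor in (2). We prove instead that it is governed, from both sides, by the Ruzsa–Szemerédi problem [7].

Earlier work on (1) includes its continuity and dual characterization [8], lower bounds that are robust to perturbations [9], and the NP-hardness of computing it from a given table [10]. The sample complexity of the HGR functions was studied in [11]. We know of no earlier minimax analysis of (1). Our lower bounds use the moment matching method [4]–[6], [12] and the sphere constructions of [7], [13], [14]. Induced matchings were used for lower bounds in property testing in [15]. The anchor symbols in Section III adapt an idea from nonnegative matrix factorization [16].

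## II. Preliminaries and Definitions

Throughout, $d\ge2$ is fixed and logarithms are natural. The letter $c$ denotes positive constants that depend only on $d$ and may change between occurrences. We assume that $K$ exceeds a constant depending on $d$.

For a distribution $P$ of $X^d=(X_1,\dots,X_d)$ on $[K]^d$, let $C(P)$ be the minimum of $I(W;X^d)$ over finite-valued $W$ given which $X_1,\dots,X_d$ are independent.

**Definition 1** (Minimax risk). *The minimax risk is*

$$R_d(n,K)\triangleq\inf_{\hat C}\sup_P\mathbb E\,\big|\hat C-C(P)\big|,$$

*where $\hat C$ is computed from $n$ independent samples of $P$. The plug-in estimator is $C(\hat P)$, where $\hat P$ is the empirical distribution. We write*

$$\xi\triangleq\big(K^{2d-1}/n\big)^{1/d}.$$

### A. Common Information and Product Decompositions

A *cell* is a point $x\in[K]^d$, and its *vertices* are the pairs $(i,x_i)$. A *box* is a product set $S=S_1\times\dots\times S_d$. An *array* is a nonnegative function $G$ on cells. Its total mass is $|G|$, and its entropy is

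$$H(G)\triangleq\sum_xG(x)\log\frac{|G|}{G(x)}.$$

A *product array* has the form $G=p\,a_1\otimes\dots\otimes a_d$, with $p\ge0$ and probability vectors $a_i$. We call $a(v)=a_i(x_i)$ the *weight* of the vertex $v=(i,x_i)$. A *decomposition* of an array $P$ is a finite sum $P=\sum_wG_w$ of product arrays. Let $\Gamma(P)$ be the supremum of $\sum_wH(G_w)$ over decompositions. For a distribution $P$, this sum is $H(X^d|W)$, so

$$C(P)=H(P)-\Gamma(P).\tag{3}$$

Both $H$ and $\Gamma$ are homogeneous of degree one, superadditive and nonnegative, and hence monotone. Moreover, $\Gamma(P)\le H(P)\le|P|\,d\log K$.

Define $\omega(\eta)\triangleq\eta\log(2eK^d/\eta)$ for $0\le\eta\le2$, and $\omega(\eta)\triangleq\omega(2)$ for $\eta>2$. This function is concave and nondecreasing.

**Lemma 2.** *Let $G'_w\le G_w$ be arrays with $\sum_w|G_w|\le2$ and $\sum_w|G_w-G'_w|\le\eta$. Then*

$$\sum_wH(G_w)\le\sum_wH(G'_w)+\omega(\eta).$$

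*In particular, distributions $P,Q$ at total variation distance at most $\eta$ satisfy $|H(P)-H(Q)|\le\omega(\eta)$.*

*Proof.* Put $\eta_w=|G_w-G'_w|$. The binary entropy of $t$ is at most $t\log(e/t)$, so the usual bound on the entropy of a mixture gives

$$H(G_w)\le H(G'_w)+\eta_wd\log K+\eta_w\log(e|G_w|/\eta_w).$$

Sum over $w$ and apply the log-sum inequality. For the last claim, compare $P$ and $Q$ with $\min(P,Q)$. □

Given distributions $P,Q$, define $\ell(x)\triangleq(1-Q(x)/P(x))_+$ on the support of $P$. Then

$$P(x)\ell(x)^d\le P(x)\ell(x)^2\le4\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.\tag{4}$$

A *cover* of a product array $G\le P$ is a function $s$ from vertices to $[0,1]$ such that $\max_is(i,x_i)\ge\ell(x)$ whenever $G(x)>0$. Its *cost* is $|G|\sum_va(v)s(v)$.

**Lemma 3.** *If the terms of every decomposition of $P$ have covers of total cost at most $\eta$, then $C(Q)\le C(P)+2\omega(\eta)$.*

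*Proof.* Given a decomposition and its covers, put $G'_w(x)=G_w(x)\prod_i(1-s_w(i,x_i))$. These are product arrays, and the total mass removed is at most $\eta$. Also,

$$\sum_wG'_w\le(1-\ell)P=\min(P,Q).$$

Hence $P$ and $Q$ are within $\eta$ in total variation, and $\Gamma(Q)\ge\sum_wH(G'_w)$. Lemma 2 gives $H(Q)\le H(P)+\omega(\eta)$ and $\Gamma(Q)\ge\Gamma(P)-\omega(\eta)$. Now use (3). □

### B. Induced Matchings

**Definition 4.** *A matching is a set of cells no two of which share a vertex. A family of matchings $(M_w)$ is induced if, for all $w\ne w'$, no cell of $M_w$ lies in the smallest box containing $M_{w'}$. We define*

$$\mu_d(K)\triangleq\max\,K^{-d}\sum_w|M_w|,$$

*where the maximum is over induced families of $K^{d-1}$ possibly empty matchings in $[K]^d$.*

Single cells show that $\mu_d(K)\ge1/K$. Determining $\mu_2$ is the Ruzsa–Szemerédi problem. It is known that $\mu_2(K)\to0$ [7], and that $\mu_2(K)\le e^{-c\log^*K}$ [17]. The following is the classical lower bound construction [7], [13], written for $d$ coordinates.

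**Proposition 5.** *We have $\mu_d(K)\ge e^{-c\sqrt{\log K}}$.*

*Proof.* Let $k=\lceil\sqrt{\log K}\rceil$ and $q=\lfloor K^{1/k}/d\rfloor$. Some set $A\subseteq[q]^k$ of size at least $q^k/(kq^2)$ lies on a sphere about the origin. For $w_1,\dots,w_{d-1}\in[q]^k$ and $w_d=-\sum_{i<d}w_i$, let

$$M_w=\{(w_1+u,\dots,w_d+u):u\in A\}.$$

Each of the $d$ coordinates takes at most $(dq)^k\le K$ values. Suppose that $w_i+u=w'_i+u_i$ for all $i$, with $u,u_i\in A$. Then $du=\sum_iu_i$, so strict convexity gives $u_i=u$ and $w=w'$. The family is therefore induced, and its density is at least $(2d)^{-kd}/(kq^2)$. □

A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 6.** *Let $\mathcal Z$ be a $p$-random subset of a set $\mathcal B$ of cells. With probability at least $1-(2/K)^d$, every box $S$ disjoint from $\mathcal Z$ satisfies*

$$|S\cap\mathcal B|\le\frac{2\log K}{p}\sum_i|S_i|.$$

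*Proof.* A box violating the bound avoids $\mathcal Z$ with probability at most $K^{-2\sum_i|S_i|}$. The sum of these numbers over nonempty boxes is $((1+K^{-2})^K-1)^d\le(2/K)^d$. □

### C. Cells That Cannot Be Tested

Put $m\triangleq\lceil d\log_2K\rceil+6$. The next lemma reduces lower bounds on the risk to a deterministic question: how much does $\Gamma$ decrease when some light cells are set to zero?

**Lemma 7.** *Let $P$ be a distribution and $\mathcal B$ a set of cells such that*

$$P(x)\le\frac1{64m^2n}\ \text{ for }x\in\mathcal B,\qquad\beta\triangleq m^2P(\mathcal B)\le\frac12.\tag{5}$$

*Let $\mathcal Z$ be a $1/m$-random subset of $\mathcal B$. Suppose that, with probability at least $0.9$, we have $\Gamma(Q)\le\Gamma(P)-\Delta$ for every array $Q$ satisfying*

$$Q=P\text{ outside }\mathcal B,\qquad Q\le m^2P,\qquad Q=0\text{ on }\mathcal Z.\tag{6}$$

*Then $R_d(n,K)\ge(\Delta-4\omega(\beta))/5$.*

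*Proof.* For $J$ uniform on $\{0,\dots,m-1\}$, define

$$U_0=\frac{1-\cos((2J+1)\pi/m)}{1-\cos(\pi/m)},\qquad U_1=\frac{1-\cos(2J\pi/m)}{1-\cos(\pi/m)}.$$

Both variables lie in $[0,m^2]$. We have $U_0\ge1$, whereas $U_1=0$ with probability $1/m$. Their moments of order less than $m$ agree, because averaging a trigonometric polynomial of degree less than $m$ over $m$ equally spaced angles gives its constant term.

Under hypothesis $j\in\{0,1\}$, form $Q_j$ by multiplying the entries of $P$ on $\mathcal B$ by independent copies of $U_j$. Let $\bar Q_j=Q_j/|Q_j|$. Since $\|Q_j-P\|_1\le\beta$, the distribution $\bar Q_j$ is within $\beta$ of $P$ in total variation, and

$$|\Gamma(\bar Q_j)-\Gamma(Q_j)|\le\beta d\log K\le\omega(\beta).$$

As $Q_0\ge P$, Lemma 2 and (3) give

$$C(\bar Q_0)\le C(P)+2\omega(\beta),\qquad C(\bar Q_1)\ge C(P)+\Delta-2\omega(\beta).\tag{7}$$

The first inequality always holds, and the second holds with probability at least $0.9$.

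Now observe independent Poisson counts with means $16nQ_j(x)$. For $x\in\mathcal B$, the random mean $\Lambda_j$ is at most $1/4$. Expanding the Poisson probabilities in powers of the mean bounds the $\ell_1$ distance between the two laws of this count by

$$\sum_{i\ge m}\frac{2^i}{i!}\big|\mathbb E\Lambda_0^i-\mathbb E\Lambda_1^i\big|\le2^{-m}.$$

The counts are independent under each hypothesis, so the two experiments are within $K^d2^{-m-1}<0.01$ in total variation.

The total count has mean at least $8n$, and is therefore at least $n$ with probability at least $0.99$. In that case, randomly ordering the observations supplies $n$ independent samples of $\bar Q_j$.

Assume that $g=\Delta-4\omega(\beta)>0$. Apply an estimator with worst-case risk $R$, and compare its output with the midpoint of the bounds in (7). By Markov's inequality, the two error probabilities of this test sum to at most $4R/g+0.12$. They must sum to at least $0.99$, so $R\ge g/5$. □

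## III. The Minimax Estimation Problem

We begin with a modulus of continuity in Hellinger distance.

**Proposition 8.** *For distributions $P,Q$ on $[K]^d$, let $\delta=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Then*

$$|C(P)-C(Q)|\le2\,\omega\big(2(dK)^{1-1/d}\delta^{1/d}\big).$$

*Proof.* Fix a decomposition $P=\sum_wG_w$ with $p_w=|G_w|>0$. For each $w$, assign every cell in the support of $G_w$ to one of its vertices of least weight. Let $s_w(v)$ be the largest value of $\ell$ among the cells assigned to $v$, attained at a cell $x^{w,v}$. If there are no such cells, put $s_w(v)=0$ and omit $v$ from the sums below.

This defines a cover, and $a_w(v)^d\le G_w(x^{w,v})/p_w$. For fixed $w$, the cells $x^{w,v}$ are distinct and number at most $dK$. By Hölder's inequality, the total cost is at most

$$\sum_{w,v}p_w^{1-1/d}\big(G_w(x^{w,v})\ell(x^{w,v})^d\big)^{1/d}\le(dK)^{1-1/d}\Big(\sum_xP(x)\ell(x)^d\Big)^{1/d}.$$

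Apply (4) and Lemma 3, and then exchange $P$ and $Q$. □

For the converse, we attach each matching of an induced family to a heavy cell. The heavy cells make the optimal decomposition identifiable to first order.

**Proposition 9.** *For $n\ge K^{2d-1}$,*

$$R_d(n,K)\ge\frac{c\,\mu_d(\lfloor K/2\rfloor)}{\log^6K}\,\xi.$$

*Proof.* Let $N=\lfloor K/2\rfloor$ and $\mu=\mu_d(N)$. In each alphabet, use $N$ *anchor* symbols, identified with $\mathbb Z_N$, and $N$ *rare* symbols. Let

$$\mathcal W=\Big\{w\in\mathbb Z_N^d:\sum_iw_i=0\Big\}.$$

Take an extremal induced family $(M_w)_{w\in\mathcal W}$ on the rare symbols. For $x\in M_w$, the cell obtained from $w$ by replacing $w_i$ with $x_i$ is a *spoke* of $w$ in direction $i$. A spoke determines $w$, $i$ and $x$.

Delete each matching cell, together with its spokes, independently with probability $1/2$. Apply Lemma 6 to the deleted spokes in each direction. There is an outcome in which at least a third of the matching cells survive, and every box consisting of surviving spokes in one direction has at most $4dK\log K$ cells. Fix this outcome, keep the notation $M_w$, and put $\mathcal B=\bigcup_wM_w$.

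*The distribution.* Let $V_{w,i}$ be the $i$th projection of $M_w$, and set

$$\gamma=\frac{\xi}{m^5K},\qquad u_w=d\gamma|M_w|,\qquad P=\frac1\zeta\sum_{w\in\mathcal W}\bigotimes_{i=1}^d\big(\mathbb 1_{\{w_i\}}+\gamma\mathbb 1_{V_{w,i}}\big),\tag{8}$$

where $\zeta$ normalizes $P$. Since $\xi\le1$, we have $u_w\le d\xi/m^5\le1/2$, and so $N^{d-1}\le\zeta\le2N^{d-1}$.

The array $\zeta P$ equals $1$ on $\mathcal W$ and $\gamma$ on the spokes. It vanishes on all other cells with at most one rare coordinate. Because the family is induced, it equals $\gamma^d$ on $\mathcal B$. This gives the first condition in (5).

Put

$$\kappa=\frac{\gamma|\mathcal B|}{\zeta}\ge\frac{\mu\,\xi}{18m^5},\qquad\eta=\frac{d^2\xi\kappa}{m^3}.$$

The cells with at least two rare coordinates, which include $\mathcal B$, have $P$-mass at most

$$\frac1\zeta\sum_w(e^{u_w}-1-u_w)\le\frac1\zeta\sum_wu_w^2\le\frac{\eta}{m^2}.\tag{9}$$

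Thus $\beta\le\eta\le1/2$. Using $\mu\ge1/N$ and $\xi\log(1/\xi)\le1$, we also obtain

$$\omega(\eta)\le c\,\eta\big(m+\log(1/\xi)\big)\le c\,\kappa/m^2.\tag{10}$$

Restrict the $w$th product in (8) to $w$ and its spokes. The entropy of this restriction is $(1+u_w)\log(1+u_w)+u_w\log(1/\gamma)$. By monotonicity of $H$,

$$\zeta\,\Gamma(P)\ge\sum_wu_w\log(e/\gamma).\tag{11}$$

*The effect of zeros.* Let $Q$ satisfy (6), and let $G$ be a nonzero term in a decomposition of $\zeta Q$. Write $G^\circ$ for its restriction to cells with at most one rare coordinate, and put $p=|G^\circ|$. There are two cases.

First, some factor of $G$ may be supported on rare symbols only. Then $G^\circ$ is supported on a box of spokes in one direction, and

$$H(G^\circ)\le p\log(4dK\log K)\le p\log(1/\gamma).$$

Otherwise, the all-anchor cells in the support of $G$ form a nonempty box inside $\mathcal W$. No two elements of $\mathcal W$ differ in exactly one coordinate, so this box is a single cell $w$. Hence $G^\circ$ is supported on $w$ and its spokes. Each cell of $\mathcal Z\cap M_w$ has a vertex of weight zero in $G$, and these vertices are distinct. Therefore at most $d|M_w|-|\mathcal Z\cap M_w|$ spokes carry positive mass. Denoting these masses by $r_j$, we have

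$$H(G^\circ)\le\sum_jr_j\log\frac{ep}{r_j}\le\sum_jr_j\log\frac1\gamma+p\big(u_w-\gamma|\mathcal Z\cap M_w|\big).$$

The first inequality bounds the contribution of $w$ by $p-G(w)=\sum_jr_j$. The second uses $\log(ey)\le y$ with $y=\gamma p/r_j$.

The spokes have total mass $\sum_wu_w$. The values $p$ belonging to a given $w$ sum to at most $1+u_w$. Summing over the decomposition gives

$$\sum_GH(G^\circ)\le\sum_wu_w\log(e/\gamma)-\gamma|\mathcal Z|+\sum_wu_w^2.\tag{12}$$

By (9), the restrictions discard $Q$-mass at most $\eta$. With probability at least $0.9$, we have $|\mathcal Z|\ge|\mathcal B|/(2m)$. On this event, Lemma 2 and (9), (11), (12) yield

$$\Gamma(Q)\le\Gamma(P)-\frac{\kappa}{2m}+2\omega(\eta).$$

Lemma 7 and (10) now give $R_d(n,K)\ge\kappa/(20m)$, as required. □

Combining the two propositions gives the minimax rate.

**Theorem 10.** *For $n\ge K^{2d-1}$,*

$$e^{-c\sqrt{\log K}}\left(\frac{K^{2d-1}}n\right)^{1/d}\le R_d(n,K)\le c\left(\frac{K^{2d-1}}n\right)^{1/d}\log n.$$

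*The plug-in estimator satisfies the upper bound.*

*Proof.* The lower bound follows from Propositions 5 and 9. For the upper bound,

$$\mathbb E\sum_x\Big(\sqrt{\hat P(x)}-\sqrt{P(x)}\Big)^2\le\sum_{x:P(x)>0}\frac{\operatorname{Var}\hat P(x)}{P(x)}\le\frac{K^d}n.$$

Proposition 8 and Jensen's inequality bound the risk by $2\omega(2d\xi)\le c\,\xi\log n$. □

For a fixed, sufficiently large alphabet, the risk is thus $n^{-1/d}$ up to one logarithm. When $d\ge3$, no estimator attains the rate $n^{-1/2}$ uniformly.

## IV. Estimation Below the Threshold

Since $0\le C(P)\le d\log K$, an error of order $\log K$ is attainable without data. We now show that this order is optimal at every sample exponent below $2d-1$.

**Theorem 11.** *For every $\theta>0$ there are $c_\theta>0$ and $K_\theta$, depending only on $\theta$ and $d$, such that*

$$R_d(n,K)\ge c_\theta\log K\qquad\text{whenever }K\ge K_\theta\text{ and }n\le K^{2d-1-\theta}.$$

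*Proof.* We may assume that $\theta\le1/2$. Let $j$ be a large integer depending only on $\theta$ and $d$, and put

$$q=24dj,\qquad L=(2d+3)q,\qquad k=\lfloor\log K/\log L\rfloor.$$

We use the alphabet $\mathbb Z_L^k$, whose size lies between $K/L$ and $K$.

*Choosing a radius.* Let $D_T=\{z\in\mathbb Z^k:\|z\|_\infty\le q,\ \|z\|_2^2\le T\}$, and define

$$F(T)=\max\Big\{\sum_i\log|A_i|:\ \emptyset\ne A_i\subset\mathbb Z^k,\ A_1+\dots+A_d\subseteq D_T\Big\}.$$

For $r\ge1$, the number of $z\in\mathbb Z^k$ with $\|z\|_2^2\le kr^2$ is at most

$$e^k\Big(\sum_{i\in\mathbb Z}e^{-i^2/r^2}\Big)^k\le(8r)^k.\tag{13}$$

Together with the choice $A_i=\{0,\dots,\lfloor r/d\rfloor\}^k$, this gives

$$dk\log(r/d)\le F(kr^2)\le dk\log(8r),\qquad1\le r\le q.$$

In particular, $F(kq^2)-F(kj^2)\ge k$. Dividing this range into steps of length $k$, we find $T$ such that

$$F(T)-F(T-k)\ge k/q^2,\qquad F(T-k)\ge dk\log(j/d).\tag{14}$$

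*The distribution.* Let $A_1,\dots,A_d$ attain $F(T)$. Each has diameter at most $2q$ in the maximum norm, so reduction modulo $L$ is injective on it. Let $P$ be the average of the uniform distributions on the boxes $\prod_i(w_i+A_i)$, over all $w_i\in\mathbb Z_L^k$ with $\sum_iw_i=0$. Then $\Gamma(P)\ge F(T)$.

For $x$ in the support of $P$, the sum $\sum_ix_i$ is congruent to a unique $z(x)\in D_T$. Moreover,

$$P(x)=L^{-k(d-1)}e^{-F(T)}\nu(z(x)),$$

where $\nu(z)$ counts the representations $z=\sum_iu_i$ with $u_i\in A_i$. Let $\mathcal B$ consist of the cells in the support with $\|z(x)\|_2^2>T-k$.

If $u$ and $u'$ both represent $z$, exchanging their $i$th terms shows that $z\pm(u_i-u'_i)\in D_T$. By the parallelogram law,

$$\|u_i-u'_i\|_2^2\le T-\|z\|_2^2.$$

Thus (13) gives $\nu(z(x))\le8^{k(d-1)}$ on $\mathcal B$. By (14), for sufficiently large $j$,

$$P(x)\le\big(cL^{-(2d-1)}\big)^k\le L^{2d}K^{-(2d-1)+\theta/2},\qquad x\in\mathcal B.\tag{15}$$

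For large $K$, condition (5) follows, and $\beta\le m^2L^{2d}K^{-3/4}$. In particular, $\omega(\beta)\to0$.

*Boxes avoiding $\mathcal B$.* We claim that a nonempty box $S$ in the support of $P$ that avoids $\mathcal B$ satisfies

$$|S|\le e^{F(T-k)}.\tag{16}$$

Fix $y\in S$. For $x_i\in S_i$, the difference $x_i-y_i$ is congruent to a unique integer vector $e_i(x_i)\in[-2q,2q]^k$. For $x\in S$, the vectors $z(x)$ and $z(y)+\sum_ie_i(x_i)$ are congruent. They differ by at most $(2d+2)q<L$ in each coordinate, and hence are equal. The sets $z(y)+e_1(S_1),e_2(S_2),\dots,e_d(S_d)$ are therefore admissible for $F(T-k)$, which proves (16).

*Boxes avoiding $\mathcal Z$.* Assume the event of Lemma 6 with $p=1/m$, and put $b=2dm\log K$. Let $S$ be a box in the support of $P$ that avoids $\mathcal Z$. Order its sides so that $|S_1|\ge|S_2|\ge\cdots$. Then $|S\cap\mathcal B|\le b|S_1|$. We show that

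$$|S|\le32b\,e^{F(T-k)}.\tag{17}$$

If $|S_2|<4b$, then $|S|\le K(4b)^{d-1}$. This implies (17), because (14) gives $e^{F(T-k)}\ge(K/L)^{3/2}$ for large $j$.

Otherwise, we use random selection as in [18]. Call $x_1$ and $x_2$ neighbors if they occur together in a cell of $S\cap\mathcal B$. At least half of the elements of $S_1$ have at most $2b$ neighbors. Thus at least a quarter of the pairs in $S_1\times S_2$ consist of such an element and a non-neighbor.

Keep each element of $S_2$ independently with probability $1/(4b)$, and keep the elements of $S_1$ with no kept neighbor. Each of the above pairs survives with probability at least $1/(8b)$. The resulting box avoids $\mathcal B$ and has expected size at least $|S|/(32b)$. Hence (16) implies (17).

If $Q$ satisfies (6), every term of a decomposition of $Q$ is supported on a box satisfying (17). Therefore

$$\Gamma(Q)\le(1+\beta)\big(F(T-k)+\log(32b)\big)\le\Gamma(P)-\frac{k}{q^2}+O(\log\log K).$$

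Since $q$ and $L$ do not depend on $K$, Lemma 7 completes the proof. □

By (15), all marginals in this proof are uniform up to a factor $1+o(1)$, under both hypotheses. The lower bound therefore does not rely on rare symbols.

**Corollary 12.** *Let $n_d(K,\epsilon)$ be the least $n$ with $R_d(n,K)\le\epsilon$. Uniformly for $0<\epsilon\le1$, as $K\to\infty$,*

$$\frac{K^{2d-1-o(1)}}{\epsilon^d}\le n_d(K,\epsilon)\le\frac{c\,K^{2d-1}}{\epsilon^d}\log^d\frac K\epsilon.$$

*Proof.* The upper bound follows from Theorem 10. Let $g=e^{-c\sqrt{\log K}}$ be the factor in the lower bound of that theorem. If $\epsilon<g$, the theorem and the monotonicity of $R_d$ in $n$ give $n_d\ge K^{2d-1}(g/\epsilon)^d$. If $\epsilon\ge g$, then $\epsilon^{-d}=K^{o(1)}$, and Theorem 11 applies. □

## V. The Subpolynomial Factor

Proposition 9 turns dense induced families into distributions whose common information is hard to estimate. The following result shows that hard distributions also yield dense induced families.

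**Theorem 13.** *For $n\ge K^{2d-1}$,*

$$\frac{c\,\mu_d(\lfloor K/2\rfloor)}{\log^6K}\le\frac{R_d(n,K)}{\xi}\le c\,\mu_d(K)^{1/d}\log^{d+3}n.$$

*The plug-in estimator satisfies the upper bound.*

*Proof.* The lower bound is Proposition 9. Write $\mu=\mu_d(K)$. The binary divergence satisfies $D(q\|p)\ge(\sqrt q-\sqrt p)^2$. By the Chernoff bound, with probability at least $1-2/n^2$,

$$\Big(\sqrt{\hat P(x)}-\sqrt{P(x)}\Big)^2\le\frac{3\log n}{n}\qquad\text{for all }x.\tag{18}$$

The complementary event contributes at most $2d\log K/n^2$ to the risk, which is negligible.

We show that whenever two distributions $P,Q$ are related as in (18), every decomposition $P=\sum_wG_w$ has covers of total cost at most $c\,\mu^{1/d}\xi\log^{d+2}n$. The theorem then follows by applying Lemma 3 in both directions.

Let $p_w=|G_w|$ and $P^+(x)=\max(P(x),1/n)$. By (4) and $\ell\le1$,

$$\ell(x)^d\le\frac{12\log n}{nP^+(x)}.\tag{19}$$

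Give the value $1$ to all vertices of weight below $1/n$. This costs at most $dK/n\le d\mu^{1/d}\xi$.

For every pair $(w,x)$ with no such vertex, round the weights $a_{w,i}(x_i)$ and the number $P^+(x)$ down to powers of two. Call the result $(\alpha_1,\dots,\alpha_d,\pi)$ its *type*. There are at most $c\log^{d+1}n$ types. We cover each type separately and take the pointwise maximum.

Fix a type, and put

$$\alpha=\min_i\alpha_i,\qquad\tau=\prod_i\frac{\alpha_i}{\alpha},\qquad\lambda=\frac{2\pi}{\prod_i\alpha_i}.$$

Let $S_w$ be the box of cells whose vertex weights in $G_w$ round to $\alpha_1,\dots,\alpha_d$. Every cell $x$ with $P^+(x)<2\pi$ satisfies

$$\sum_wp_w\mathbb 1_{x\in S_w}\le\lambda.\tag{20}$$

For each $w$, choose a maximal set $E_w$ of cells of this type such that each vertex in coordinate $i$ belongs to at most $\alpha_i/\alpha$ of them. These bounds are integers, and one of them equals $1$. The vertices attaining their bounds therefore meet every cell of the type. Their total weight is at most $2d\alpha|E_w|$. Put $f=\sum_wp_w|E_w|$. By (19), this type can be covered at cost at most

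$$2d\alpha f\left(\frac{12\log n}{n\pi}\right)^{1/d}=2d\left(\frac{24f^d\log n}{n\lambda\tau}\right)^{1/d}.\tag{21}$$

It remains to bound $f$. The degree constraints and (20) give

$$f\le K,\qquad f\le\lambda K^d.\tag{22}$$

Greedy selection gives a matching $M_w\subseteq E_w$ of size at least $|E_w|/(d\tau)$. Draw

$$t=\min\big(K^{d-1},\,\lfloor1/(2\lambda)\rfloor+1\big)$$

indices independently with probabilities $p_w$. From each selected matching, delete the cells lying in the box $S_w$ of any other draw. By (20), each cell survives with probability at least $1-(t-1)\lambda\ge1/2$. The surviving family is induced, so

$$\frac{tf}{2d\tau}\le\mu K^d.$$

If $t\ge1/(2\lambda)$, this gives $f\le4d\tau\lambda\mu K^d$, which we multiply by $f^{d-1}\le K^{d-1}$. Otherwise $t=K^{d-1}$ and $f\le2d\tau\mu K$, which we multiply by the bound $f^{d-1}\le\lambda K^{2d-2}$ from (22). In both cases,

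$$f^d\le4d\,\tau\lambda\,\mu K^{2d-1}.$$

Thus (21) is at most $c\,\mu^{1/d}\xi\log n$. Summing over types completes the proof. □

For example, take $d=2$ and $n=K^4$. The risk is within a polylogarithmic factor of $\sqrt{K^3/n}$ if and only if $\mu_2(K)\ge(\log K)^{-O(1)}$. It equals $e^{-\Theta(\sqrt{\log K})}\sqrt{K^3/n}$ if and only if Proposition 5 is sharp up to the constant in its exponent.

Finally, all of our lower bounds rely on cells of probability far below $K^{-d}$. If every cell has probability at least $K^{-d}/2$, a constant cover and (18) bound the plug-in risk by $c\sqrt{K^d/n}\,\log^{3/2}n$. This includes the local limit of [1] about the uniform product distribution, where nearly $K^d$ samples suffice. We leave open the minimax rate over the whole sub-$\epsilon$ dependent class of [1] with growing alphabets.
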